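\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\ab}{\bar\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sw}{S_{\mathrm w}}
\newcommand{\seeapp}{\noindent\textbf{Proof.} See Appendix~\ref{app}.\medskip}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Exact Success Guarantees for Algorithmic Collective Action\\ with Multiple Collectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several groups of users may edit their data at once, each trying to plant a signal in the same classifier. Battiloro et al.\ (2025) bounded the success of each group in terms of the groups' sizes, their targets, and the overlap $\xi$ of their signals. Their bound becomes empty in the presence of one large rival or of many comparable ones. Under the same hypotheses, we determine the exact worst-case success of every collective for all parameter values. Each rival costs at most $\xi$, whatever its size. We then show that global success is higher than the per-collective guarantees suggest, and compute it exactly for balanced ensembles and, under moderate competition, for arbitrary ones. With $d$ rivals per collective, an optimal classifier and signals absent from the baseline, it is at least $1/(1+\xi d)$, where the earlier bound gives $1-\xi d$ for equal sizes. A shared lottery over labels secures this level for every collective in expectation, and its guarantee is minimax optimal when the targets are evenly represented. We also refute the earlier feature-only bound and prove a sharp replacement.
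\end{abstract}

\section{Introduction}
A model trained on user data can be moved by the users who supply that data. Algorithmic Collective Action (ACA) asks how many of them must coordinate to obtain a chosen behavior. For a single collective the answer is encouraging: if its signal is rare in ordinary data, a tiny share of the population is enough \cite{hardt}.

The available theory is much less encouraging once other collectives appear. It charges a collective for each rival in proportion to the ratio of their sizes, and it assesses the ensemble by adding up these charges. A small group facing a large one is left with no guarantee, and so is an ensemble with many members. We ask how much of this loss is real, and how much of the real loss a better strategy can recover.

\head{Related Works.} Hardt et al.\ \cite{hardt} introduced signal planting and the two standard strategies. The closest work is that of Battiloro et al.\ \cite{source}, who extended the model to many collectives. We use their setting, improve their main theorem, and start from the pointwise margin argument of \cite{hardt,source}. Karan et al.\ \cite{sync} proved related bounds for mixtures of several edited distributions, also with a competition term linear in the ratio of masses. Gauthier et al.\ \cite{gauthier} gave finite-sample certificates for one collective, and \cite{stat} extended them to several. The certificates of \cite{stat} take as input the conflict with other collectives at each feature value, and reach global success by aggregating per-collective bounds. They do not identify the worst case for given uniqueness parameters, which is our subject. Interference between groups was observed experimentally in \cite{two} and, for backdoor attacks, in \cite{datta}.

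Three classical ideas enter our arguments. The interpolation of $1/k$ comes from the Dawson--Sankoff bound on the probability of a union \cite{ds}. Writing a best possible probability inequality as a linear program goes back to Hailperin \cite{hailperin}. Settling conflicts with shared randomness is standard in game theory \cite{aumann}.

\head{Contribution.} We find the exact worst case of the feature-label strategy (Theorem~\ref{t:fl}), and with it the exact critical mass, a question raised in \cite{source}. We correct the feature-only bound and show that the correction is sharp (Theorem~\ref{t:fo}). For mass-weighted global success we prove two bounds that aggregation of per-collective guarantees cannot give. The first is exact for arbitrary masses under moderate competition (Theorem~\ref{t:pair}), and the second for balanced ensembles at all parameter values (Theorem~\ref{t:crowd}). Finally, we go beyond the limit of Theorem~\ref{t:fl} with a new strategy, and prove a converse that applies to all strategies and all classifiers (Theorem~\ref{t:lot}).

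\section{The Model with Multiple Collectives}
We recall the setting of \cite{source}.

\head{Data Space and Population.} Features and labels lie in finite sets $X$ and $Y$, with $|Y|\ge2$. Unedited records have law $P_0$ on $X\times Y$. The same symbol denotes a law and its marginals. Conditions on $P_0(\cdot\mid x)$ apply where $P_0(x)>0$.

\head{Collectives, Strategies, and Masses.} There are $M$ disjoint collectives, with masses $\alpha_c>0$ and total mass $\ab=\sum_c\alpha_c<1$. The records of collective $c$ initially have law $P_0$. Its strategy is a map $h_c$ of $X\times Y$ to itself, and its edited records have law $P_c=(h_c)_\#P_0$.

\head{Mixture Distribution.} The firm trains a classifier $m:X\to Y$ on
\[
P=(1-\ab)P_0+\sum_{c=1}^M\alpha_cP_c .
\]

\head{Per-collective and Global Success.} Collective $c$ has a signal map $g_c:X\to X$ and a target label $y_c$. Let $\lambda_c$ be the law of $g_c(x)$ under $P_0$. The success measures are
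\[
S_c=\lambda_c\{x:m(x)=y_c\},\qquad S_{\min}=\min_cS_c,\qquad \Sw=\frac1{\ab}\sum_c\alpha_cS_c .
\]

\section{Exact Guarantees in Classification}\label{sec:main}
\head{Signal Strategies.} The \emph{feature-label} strategy is $h_c(x,y)=(g_c(x),y_c)$. The \emph{feature-only} strategy makes this edit when $y=y_c$ and leaves other records alone. The \emph{planted measure} is $Q_c(x)=P_c(x,y_c)$, and the \emph{signal set} $X_c^*$ is its support. Under the feature-label strategy, $Q_c=\lambda_c$.

\head{$\eps$-suboptimal Classifier.} Fix $0\le\eps<1/2$. For each $x$ in a signal set, we assume that $m(x)$ is a mode of some law within total variation distance $\eps$ of $P(\cdot\mid x)$. Total variation is half the $\ell_1$ distance, and ties may be broken in any way.

\head{Uniqueness and Suboptimality Gap.} For parameters $\xi_c,\xi,\Delta_c\in[0,1]$ we assume, for all $c$,
\begin{equation}\label{e:hyp}
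P_0(X_c^*)\le\xi_c,\qquad Q_j(X_c^*)\le\xi\ \ (j\ne c),\qquad
\max_yP_0(y\mid x)-P_0(y_c\mid x)\le\Delta_c\ \ (x\in X_c^*).
\end{equation}
For the feature-label strategy these are the hypotheses of \cite{source}. The signal set used there is $g_c(X)$, which contains ours and equals it in our extremal examples. For the feature-only strategy, \cite{source} imposes the stronger overlap condition $P_j(X_c^*)\le\xi$, which also counts unedited records.

The \emph{worst case} of a success measure is its infimum over all $X$, $P_0$, $(g_c)$ and $m$ that meet the assumptions. The label set, targets, masses and numerical parameters are held fixed.

\head{Rivals and Alignment.} The rivals of $c$ form the set $R_c=\{j:y_j\ne y_c\}$, of size $d_c$. The total mass of its allies is $\beta_c=\sum_{j\ne c:\,y_j=y_c}\alpha_j$. Let $K$ be the number of distinct targets, write $t_+=\max(t,0)$, and put
\[
C=\frac{1+2\eps}{1-2\eps},\qquad D_c=\frac{\Delta_c+2\eps}{1-2\eps},\qquad
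\eta_c=\xi_cD_c\frac{1-\ab}{\alpha_c},\qquad
\gamma_c=\xi\sum_{j\in R_c}\min\Big\{1,\frac{C\alpha_j}{\alpha_c}\Big\}.
\]
In this notation, Theorem 1 of \cite{source} states that the feature-label strategy satisfies
\begin{equation}\label{e:old}
S_c\ge1-\eta_c-\xi\sum_{j\in R_c}\frac{C\alpha_j}{\alpha_c}.
\end{equation}

\begin{theorem}\label{t:fl}
Under the feature-label strategy, every collective satisfies
\[
S_c\ \ge\ (1-\eta_c-\gamma_c)_+ .
\]
For all targets, masses and parameter values, the right side is the worst case of $S_c$. Hence the worst case of $S_{\min}$ is $\min_c(1-\eta_c-\gamma_c)_+$.
\end{theorem}
\seeapp

For the feature-only strategy we make the usual positivity assumption \cite{hardt,source}.

\begin{theorem}\label{t:fo}
Suppose that all collectives use the feature-only strategy. Fix $c$, assume $P_0(y_c\mid x)\ge p_c>0$ for all $x$, and let $E_c=\big(C(1-p_c)-(1-\alpha_c-\beta_c)p_c\big)_+$. Then
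\[
S_c\ \ge\ \Big(1-\frac{\xi_cE_c}{\alpha_cp_c}-\frac{\gamma_c}{p_c}\Big)_+ .
\]
No gap assumption is needed, so we take all $\Delta_j=1$. The right side is the worst case of $S_c$ whenever $|Y|>K$ and $(K-1)\xi\le(1-p_c)(1-\xi_c)$.
\end{theorem}
\seeapp

\noindent\textbf{Discussion.} The two theorems change the earlier picture in two ways.
\begin{description}[style=unboxed,leftmargin=0pt]
\item[(Competition Saturates)] A rival can defeat $c$ only inside its own signal set, which carries at most $\xi$ of the signal of $c$. Rival mass above $\alpha_c/C$ therefore does no further harm in the worst case. The competition terms in \eqref{e:old} and in \cite[Theorem 3]{sync} can exceed $\gamma_c$ by an arbitrarily large factor.\footnote{We compare with \cite{hardt,sync} at $\eps=0$. For $\eps>0$, the feature-label constant $((1-\eps)\Delta_c+\eps)/(1-2\eps)$ in their arXiv versions is smaller than $D_c$. By Theorem~\ref{t:fl}, it is not valid under the definition of suboptimality used here.}
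\item[(A Correction)] Theorem 2 of \cite{source} is false as stated. For $M=1$, $\eps=0$ and $p_1=1/2$ it asserts $S_1=1$. Take two features $x_1,x_2$ of probabilities $2/3$ and $1/3$, an independent uniform binary label, and let $g_1$ swap the features. At $x_1$ the target has mass $(1-\alpha_1)/3+\alpha_1/6$, while the other label has mass $1/3$. The target loses there, so $S_1\le2/3$. The proof in \cite{source} omits the records that members leave unedited. The different feature-only strategy of \cite{stat} is not affected by this example.
\end{description}

\head{Global Success under Moderate Competition.} Rivals need not attain their worst cases together, since a feature lost by one is often won by another. The joint cost of a pair is governed by
\[
\kappa(s,t)=\min\big\{(\tfrac12+\eps)(s+t),\ Cs,\ Ct\big\}.
\]
Write $\bar\eta=\sum_c\alpha_c\eta_c/\ab$ and $\bar d=\sum_c\alpha_cd_c/\ab$.

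\begin{theorem}\label{t:pair}
Under the feature-label strategy with $\eps\le3/10$,
\[
\Sw\ \ge\ 1-\bar\eta-\frac{\xi}{\ab}\sum_{c<j:\ y_c\ne y_j}\kappa(\alpha_c,\alpha_j).
\]
The right side is the worst case of $\Sw$ whenever $\sum_c\xi_c\le1$ and $\eta_c+\gamma_c\le1$ for all $c$.
\end{theorem}
\seeapp

The last condition holds whenever the bounds \eqref{e:old} are all nonnegative. At $\eps=0$, a rival pair costs $\xi(\alpha_c+\alpha_j)/\ab$ in the weighted average of \eqref{e:old}. It costs $2\xi\min(\alpha_c,\alpha_j)/\ab$ in the average of Theorem~\ref{t:fl}, and its true cost is half of that.

\head{Global Success under Heavy Competition.} When $\xi d_c$ is large, many collectives can meet at one feature, and charging pairs overcounts. Let $\phi:[1,\infty)\to(0,1]$ interpolate linearly between the values $\phi(k)=1/k$ for $k=1,\dots,K$, and equal $1/K$ beyond $K$. For $\eta<1$ and $z\ge0$ define
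\[
\Psi(\eta,z)=(1-\eta)\,\phi\Big(1+\frac z{1-\eta}\Big)\ \ge\ \max\Big\{\frac{(1-\eta)^2}{1-\eta+z},\ \frac{1-\eta}K\Big\},
\]
and let $\Psi(\eta,z)=0$ for $\eta\ge1$.

To describe the exact value, put $\Delta=\max_c\Delta_c$ and
\[
\sigma_1=1,\qquad \sigma_k=\Big(\frac1k-\eps\Big)_+\ \ (k\ge2),\qquad
\theta_k=\frac{(1-(k+1)\eps)_+}{k\Delta+(k+1)\eps}.
\]
Where $k$ targets meet and there is no baseline, $\sigma_k$ is the smallest share with which one of them can win. The ratio $\theta_k$ is the baseline mass, per unit of planted mass, needed to defeat all $k$. Let $\Phi$ be the minimum of $\sum_{k=1}^K\sigma_ks_k$ over $s,t\in[0,1]^K$ subject to
\begin{equation}\label{e:lp}
\begin{aligned}
&\sum_k(s_k+t_k)=1, &&\sum_k(k-1)(s_k+t_k)\le\xi\bar d,\\
&\sum_kk\theta_kt_k\le\frac{1-\ab}{\ab}\sum_c\xi_c,\qquad &&\sum_k\theta_kt_k\le\frac{1-\ab}{\ab}.
\end{aligned}
\end{equation}
If $K=|Y|$ we also require $t_K=0$. If $\Delta=\eps=0$ we set $\theta_k=\infty$, require $t=0$, and read $\theta_kt_k$ as $0$.

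An ensemble is \emph{balanced} if $\alpha_c$, $\xi_c$ and $\Delta_c$ do not depend on $c$ and each target belongs to $M/K$ collectives.

\begin{theorem}\label{t:crowd}
Under the feature-label strategy, every ensemble satisfies
\[
\Sw\ge\Phi\qquad\text{and}\qquad \Sw\ge\Psi(\bar\eta,\xi\bar d)-2\eps .
\]
For a balanced ensemble, $\Phi$ is the worst case of $\Sw$ at all parameter values. If in addition $\eps=0$ and $\sum_c\xi_c\le1$, then $\Phi=\Psi(\bar\eta,\xi\bar d)$.
\end{theorem}
\seeapp

Consider a balanced ensemble with $\xi_c=0$. The bound \eqref{e:old} reaches zero at $\xi\bar d=1/C\le1$. The true worst case of $\Sw$ never vanishes if $\eps=0$. If $\eps>0$ and $K\ge1/\eps$, it vanishes exactly when $\xi\bar d\ge\lceil1/\eps\rceil-2$. Indeed, a solution of \eqref{e:lp} with value zero can use only indices $k\ge\lceil1/\eps\rceil-1$, and $\theta_k=0$ at the first such index.

\head{Shared-lottery Strategy.} With equal masses and $\xi d_c\ge1$, Theorem~\ref{t:fl} shows that collective $c$ can still be shut out. Coordination prevents this. Keep the signal sets $X_c^*=\operatorname{supp}\lambda_c$ and the assumptions \eqref{e:hyp} of the feature-label case, with $Q_c$ read as $\lambda_c$. Choose weights $\omega_c>0$. At a feature $x$ in some signal set, give each label $y$ the weight
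\[
\max\{\omega_c:\ y_c=y,\ x\in X_c^*\},
\]
where an empty maximum is zero. Draw a label $\ell(x)$ in proportion to these weights, independently for different $x$. All collectives see the same draw and play
\[
h_c(x,y)=\big(g_c(x),\ \ell(g_c(x))\big).
\]
They must share their signal sets, but need no further information about $P_0$. The firm may choose any $\eps$-suboptimal classifier after the draw.

\begin{theorem}\label{t:lot}
The shared-lottery strategy has the following guarantees, simultaneously for all $c$.
\begin{enumerate}[label=(\alph*)]
\item With $\omega_j=\alpha_j$ for all $j$, $\displaystyle\ \mathbb ES_c\ge1-\eta_c-\xi\sum_{j\in R_c}\frac{\alpha_j}{\alpha_c+\alpha_j}$.
\item With $\omega_j=1$ for all $j$, $\ \mathbb ES_c\ge\Psi(\eta_c,\xi d_c)$.
\end{enumerate}
Let $\tau_c=\sum_x\lambda_c(x)^2$ and $\delta\in(0,1)$. In either case, with probability at least $1-\delta$, every $S_c$ is at least its stated bound minus $\sqrt{\tau_c\ln(M/\delta)/2}$.

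Conversely, let the masses be arbitrary and let each target belong to $M/K$ collectives, so that $d_c=d=M-M/K$. There are $P_0$ and $(g_c)$ satisfying \eqref{e:hyp}, with all $P_0(X_c^*)=0$ and all $\tau_c$ arbitrarily small, for which every classifier has $\frac1M\sum_cS_c\le\Psi(0,\xi d)$.
\end{theorem}
\seeapp

Part (a) strictly reduces the competition term $\gamma_c$ of every collective that has one. Part (b) is positive whenever $\eta_c<1$, regardless of the number and size of the rivals. When $\xi_c=0$ for all $c$ and the targets are evenly represented, the converse shows that no strategies, even centrally chosen ones, guarantee a larger value of $\min_c\mathbb ES_c$.

\head{On Critical Masses and Alignment.} Since Theorem~\ref{t:fl} is exact, inverting it gives a necessary and sufficient condition.

\begin{corollary}\label{c:mass}
Fix the masses of all collectives other than $c$, with total $\alpha_{-c}$, and let $\rho_1\ge\dots\ge\rho_{d_c}$ be the masses of its rivals. Assume $B=\xi_cD_c>0$ and let $S^*\in(0,1]$. Under the feature-label strategy, a mass $\alpha_c<1-\alpha_{-c}$ guarantees $S_c\ge S^*$ if and only if
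\[
\alpha_c\ \ge\ \min_h\ \frac{B(1-\alpha_{-c})+\xi C\sum_{i>h}\rho_i}{1-S^*+B-h\xi},
\]
where $h$ ranges over the integers in $[0,d_c]$ that make the denominator positive.
\end{corollary}
\seeapp

The bound \eqref{e:old} gives only the term $h=0$. If $\xi d_c<1-S^*$, the term $h=d_c$ tends to zero with $\xi_c$. In this range, rare signals let arbitrarily small collectives succeed against rivals of any size. The formula also shows that the aligned mass $\beta_c$ does not determine the guarantee. A given opposing mass can do more damage when it is divided among several rivals.

\section{The Climate Adaptation Use Case Revisited}
In the scenario of \cite{source}, neighborhood associations try to steer a city's classifier toward their preferred interventions. We give two hypothetical instances with $\eps=0$.

First, let an association of mass $0.001$ face one rival of mass $0.3$, with $\xi=0.01$, $\xi_c=10^{-5}$ and $\Delta_c=1$. The bound \eqref{e:old} is negative, while the worst-case success is about $0.983$. To certify success $0.95$, the bound \eqref{e:old} asks for about $6\%$ of the population. The exact requirement is about $0.0175\%$.

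Second, let fifty equal associations be divided evenly among five interventions, with $\xi=0.05$ and $\xi_c=0$. Again \eqref{e:old} is negative. Under the feature-label strategy, the worst cases of $S_{\min}$ and $\Sw$ are $0$ and $1/3$. The lottery gives every association expected success at least $1/3$, and no protocol can guarantee more to all of them.

\section{Future Directions}
We have not determined the worst case of $\Sw$ for unbalanced ensembles outside the range of Theorem~\ref{t:pair}, or under the feature-only strategy. The lottery is proved optimal only for signals absent from the baseline and evenly represented targets. It also requires rivals to honor the draw, and we do not claim that doing so is an equilibrium. All our results concern population distributions, and it would be useful to combine them with the finite-sample methods of \cite{gauthier,stat}.

\section{Conclusion}
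Competition costs collectives less than earlier bounds allowed. The damage from one rival is capped by the overlap of signals. Against an optimal classifier, global success decays only inversely with the number of rivals, and a shared lottery passes this guarantee on to each collective in expectation.

\appendix
\section{Proofs}\label{app}

\begin{lemma}\label{l:margin}
Let $x$ belong to a signal set.
\begin{enumerate}[label=(\alph*)]
\item If $m(x)=w$ and $J\subseteq Y\setminus\{w\}$, then $\sum_{y\in J}\big(P(x,y)-P(x,w)\big)\le(|J|+1)\eps P(x)$.
\item Suppose that $P(\cdot\mid x)$ is concentrated on a set of $n\ge2$ labels, that one of them, $w$, has probability $(1/n-\eps)_+$, and that the others are equally likely. Then $\eps$-suboptimality permits $m(x)=w$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $P'$ be a law with mode $w$ within distance $\eps$ of $P(\cdot\mid x)$, and let $f=P(\cdot\mid x)-P'$. Then
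\[
\sum_{y\in J}\big(P(y\mid x)-P(w\mid x)\big)\le f(J)-|J|f(w)\le\eps+|J|\eps .
\]
(b) The uniform law on the $n$ labels has $w$ as a mode and lies at distance $1/n-(1/n-\eps)_+\le\eps$.
\end{proof}
For $n=2$, part (b) lets a label win against a single other label that has $C$ times its mass.

Extremal examples are easier to describe with random signal maps. A \emph{blueprint} is an instance on a finite feature set $V$ in which $g_c(x)$ is a draw from a prescribed law $\lambda_c$, independent of the record. Its planted measures are $\lambda_c$ under the feature-label strategy and $P_0(y_c)\lambda_c$ under the feature-only strategy. The next lemma removes this randomness.

\begin{lemma}\label{l:real}
Suppose that a blueprint satisfies \eqref{e:hyp} and $\eps$-suboptimality, and possibly a positivity assumption. For every $n\ge2$ there is an instance with deterministic signal maps that satisfies the same assumptions, and in which each $S_c$ differs from its blueprint value by at most $1/n$.
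\end{lemma}
\begin{proof}
Let $(U_1,\nu_1)$ be a one-point probability space. Define recursively
\[
V_i=V\times U_i,\qquad U_{i+1}=\prod_c\operatorname{supp}(\lambda_c\otimes\nu_i),\qquad \nu_{i+1}=\bigotimes_c(\lambda_c\otimes\nu_i).
\]
Let $X$ be the disjoint union of $V_1,\dots,V_n$ and extra points $o_1,\dots,o_M$. For $(v,u)\in V_i$, give the record $((v,u),y)$ baseline probability $P_0(v,y)\nu_i(u)/n$. On $V_i$ with $i\ge2$, set $g_c(v,u)=u_c\in V_{i-1}$. At all other points set $g_c=o_c$.

Conditionally on $V_{i+1}$, the coordinate $u_c$ has law $\lambda_c\otimes\nu_i$ and is independent of the label. So at $(v,u)\in V_i$ with $i<n$, all baseline and planted masses equal their blueprint values at $v$ times $\nu_i(u)/n$. Conditional label laws are unchanged, and we may use the blueprint's label $m(v)$ there. The level $V_n$ meets no signal set. The point $o_c$ receives mass only from $c$, and we label it $y_c$. The left sides of the two uniqueness conditions are multiplied by $1-1/n$, and $S_c$ becomes $(1-1/n)S_c+1/n$.
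\end{proof}

The following is the convexity argument behind the bound of \cite{ds}.

\begin{lemma}\label{l:jensen}
Let $\mu$ be a measure on a finite set with total mass at least $1-\eta$. If $k$ takes values in $\{1,\dots,K\}$ and $\int(k-1)\,d\mu\le z$, then $\int k^{-1}d\mu\ge\Psi(\eta,z)$.
\end{lemma}
\begin{proof}
We may assume $\eta<1$ and scale $\mu$ down to mass $1-\eta$. The mean of $k$ under $\mu/(1-\eta)$ is then at most $1+z/(1-\eta)$. Since $1/k=\phi(k)$ and $\phi$ is convex and nonincreasing, Jensen's inequality gives the claim.
\end{proof}

\head{Notation for the Feature-label Strategy.} At a point $x$ of a signal set, write
\[
b=(1-\ab)P_0(x),\qquad a_c=\alpha_c\lambda_c(x),\qquad A_y=\sum_{c:\,y_c=y}a_c,\qquad T=\sum_ca_c,\qquad w=m(x).
\]
Let $L=\{y:A_y>0\}$ and $k=|L|$. For $y\in L$, let $\Gamma_y=\min\{\Delta_c:y_c=y,\ a_c>0\}$. Sums over $x$ run over the union of the signal sets, so that $\sum_xT=\ab$ and $\sum_xA_w=\ab\Sw$. Because $P(x,y)=A_y+bP_0(y\mid x)$, Lemma~\ref{l:margin}(a) gives
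\begin{equation}\label{e:star}
\sum_{y\in J}(A_y-A_w-\Gamma_yb)\le(|J|+1)\,\eps\,(T+b)\qquad\text{for all }J\subseteq L\setminus\{w\}.
\end{equation}

The blueprints for Theorems~\ref{t:fl} and~\ref{t:pair} use two kinds of points.
\begin{itemize}
\item A \emph{baseline point for $c$} has $a_c=D_cb$ and no other planted mass. Its baseline label law puts $(1-\Delta_c)/2$ on $y_c$ and $(1+\Delta_c)/2$ on one other label. Since $a_c-\Delta_cb=2\eps(a_c+b)$, Lemma~\ref{l:margin}(b) lets the other label win.
\item A \emph{duel point} has $b=0$ and planted mass from just two rivals. The loser has $C$ times the mass of the winner, as Lemma~\ref{l:margin}(b) permits.
\end{itemize}
In every blueprint, the unused planted mass of a collective goes to a private point with $b=0$, where that collective wins. Unused baseline mass goes to a point outside all signal sets.

\begin{proof}[\textbf{Proof of Theorem~\ref{t:fl}}]
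\emph{First step: the bound.} Let $F=\{x\in X_c^*:m(x)\ne y_c\}$. At $x\in F$, put $R=\sum_{j\in R_c}a_j$, so that $T=A_{y_c}+R$ and $A_w\le R$. Inequality \eqref{e:star} with $J=\{y_c\}$ yields
\begin{equation}\label{e:point}
a_c\le A_{y_c}\le D_cb+CR .
\end{equation}
Let $H=\{j\in R_c:C\alpha_j\ge\alpha_c\}$ and $F'=F\setminus\bigcup_{j\in H}X_j^*$. The conditions $\lambda_c(X_j^*)\le\xi$ give $\lambda_c(F\setminus F')\le|H|\xi$. Members of $H$ plant nothing on $F'$. Summing \eqref{e:point} over $F'$ and using the conditions $\lambda_j(X_c^*)\le\xi$, we get
\[
\alpha_c\lambda_c(F')\le D_c(1-\ab)\xi_c+C\xi\sum_{j\in R_c\setminus H}\alpha_j .
\]
The two estimates give $1-S_c=\lambda_c(F)\le\eta_c+\gamma_c$.

\emph{Second step: sharpness.} Let $s=1/\max(1,\eta_c+\gamma_c)$. Create a baseline point for $c$ of $P_0$-mass $s\xi_c$. Its $\lambda_c$-mass is $s\eta_c$. For each rival $j$, create a duel point lost by $c$, with
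\[
a_c=s\xi\min(\alpha_c,C\alpha_j)\le\xi\alpha_c,\qquad a_j=a_c/C\le\xi\alpha_j .
\]
No collective uses more than its mass, and \eqref{e:hyp} holds. In this blueprint $S_c=1-s(\eta_c+\gamma_c)=(1-\eta_c-\gamma_c)_+$. Apply Lemma~\ref{l:real} and let $n\to\infty$. The statement about $S_{\min}$ follows by exchanging the infimum and the minimum.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:fo}}]
\emph{First step: the bound.} A collective edits exactly the records that carry its target, so
\begin{equation}\label{e:fo}
P(x,y)=\Big(1-\sum_{j:\,y_j=y}\alpha_j\Big)P_0(x,y)+\sum_{j:\,y_j=y}\alpha_jQ_j(x).
\end{equation}
Positivity gives $p_c\lambda_c\le Q_c\le\lambda_c$, so $\lambda_c$ has support $X_c^*$. Let $F=\{x\in X_c^*:m(x)\ne y_c\}$. At $x\in F$, Lemma~\ref{l:margin}(a) with $J=\{y_c\}$ implies $P(x,y_c)\le C\sum_{y\ne y_c}P(x,y)$. By \eqref{e:fo},
\begin{align*}
P(x,y_c)&\ge(1-\alpha_c-\beta_c)p_cP_0(x)+\alpha_cQ_c(x),\\
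\sum_{y\ne y_c}P(x,y)&\le(1-p_c)P_0(x)+\sum_{j\in R_c}\alpha_jQ_j(x).
\end{align*}
Therefore $\alpha_cQ_c(x)\le E_cP_0(x)+C\sum_{j\in R_c}\alpha_jQ_j(x)$ on $F$. With $H$ and $F'$ as in the previous proof,
\[
Q_c(F\setminus F')\le|H|\xi,\qquad \alpha_cQ_c(F')\le E_c\xi_c+C\xi\sum_{j\in R_c\setminus H}\alpha_j .
\]
Thus $p_c(1-S_c)\le Q_c(F)\le q$, where $q=\xi_cE_c/\alpha_c+\gamma_c$.

\emph{Second step: sharpness.} Let $y_0$ be a label that nobody targets, and let $s=p_c/\max(p_c,q)$. The baseline of the blueprint has two points $u$ and $o$, of masses $s\xi_c$ and $1-s\xi_c$. At both, $y_c$ has conditional probability $p_c$. At $u$ the remaining probability goes to $y_0$. At $o$ it is divided evenly among the other $K-1$ targets, or goes to $y_0$ if $K=1$. Then $Q_c$ has total mass $p_c$, and the condition on $\xi$ ensures that $Q_j$ has total mass at least $\xi$ for every rival $j$. Adding a point $v_j$ for each rival, we can therefore choose the laws $\lambda_c$ and $\lambda_j$ so that
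\[
Q_c(u)=\frac{s\xi_cE_c}{\alpha_c},\qquad Q_c(v_j)=s\xi\min\Big\{1,\frac{C\alpha_j}{\alpha_c}\Big\},\qquad Q_j(v_j)=\frac{\alpha_cQ_c(v_j)}{C\alpha_j}\le\xi ,
\]
with all other planted mass on private points. Positivity and \eqref{e:hyp} hold. Each $v_j$ is a duel point lost by $c$. If $Q_c(u)>0$, then \eqref{e:fo} gives $P(u,y_c)=CP(u,y_0)$, so $y_0$ may win at $u$. Since $\lambda_c=Q_c/p_c$, we obtain $S_c=1-sq/p_c=(1-q/p_c)_+$. Apply Lemma~\ref{l:real}.
\end{proof}
These examples also satisfy the stronger overlap condition of \cite{source} with $\xi+\xi_c$ in place of $\xi$, because the union of their signal sets has baseline mass at most $\xi_c$.

\medskip
Theorem~\ref{t:pair} rests on the fact that a meeting of many targets never costs more than the sum of its pairwise charges.

\begin{lemma}\label{l:pair}
Let $\eps\le3/10$ and $e_y=(\Gamma_y+2\eps)b/(1-2\eps)$. At every point of a signal set,
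\[
T-A_w\le\sum_{y\in L}e_y+\sum_{\{y,y'\}\subseteq L,\ y\ne y'}\kappa(A_y,A_{y'}).
\]
\end{lemma}
\begin{proof}
The function $\kappa$ is symmetric. From the identities $(\frac12+\eps)(1+1/C)=1$ and $(\frac12+\eps)(1+C)=C$ we get
\begin{equation}\label{e:kappa}
\kappa(s,t)\ge s\ \text{ if }s\le Ct,\qquad
\kappa(s,t)=\begin{cases}(\frac12+\eps)(s+t)&\text{if }t\le s\le Ct,\\ Ct&\text{if }s\ge Ct.\end{cases}
\end{equation}
Number the labels of $L$ so that $A_1\ge\dots\ge A_k$, and put $A_i=0$ for $i>k$. Write $\kappa_{ij}=\kappa(A_i,A_j)$. By \eqref{e:kappa}, $\kappa_{1i}\ge A_i$ for $i\ge2$. This proves the lemma if $w=1$, so assume $w\ne1$.

\emph{Case 1: $A_1\ge CA_2$.} Put $R=T-A_1$, so $A_w\le R$. Inequality \eqref{e:star} with $J=\{1\}$ gives $A_1\le e_1+(A_w+2\eps R)/(1-2\eps)$. Hence
\[
T-A_w\le e_1+\frac{R+2\eps A_w}{1-2\eps}\le e_1+CR=e_1+\sum_{i\ge2}\kappa_{1i}.
\]

\emph{Case 2: $A_1<CA_2$ and $A_2\le CA_3$.} Here $\kappa_{12}\ge A_1$, $\kappa_{23}\ge A_2$, and $\kappa_{1i}\ge A_i$ for $i\ge3$. These pairs are distinct and contribute at least $T$.

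\emph{Case 3: $A_1<CA_2$ and $A_2>CA_3$.} Put $r=\sum_{i\ge3}A_i$. Since $\kappa_{1i}=\kappa_{2i}=CA_i$ for $i\ge3$, the sum over pairs is at least $\kappa_{12}+2Cr$. If $w=2$, then $T-A_w=A_1+r\le\kappa_{12}+r$, as required. Otherwise $A_w\le r$, and \eqref{e:star} with $J=\{1,2\}$ gives
\[
(1-3\eps)(A_1+A_2)\le(1-2\eps)(e_1+e_2)+2A_w+3\eps r .
\]
For $\eps\le3/10$ we have $4\eps^2+2\eps\le1$, that is, $(\frac12-\eps)(1-2\eps)\le1-3\eps$. Consequently
\[
(\tfrac12-\eps)(A_1+A_2)\le e_1+e_2+\frac{2A_w+3\eps r}{1-2\eps}.
\]
Add $\kappa_{12}+r-A_w$ to both sides, and recall that $\kappa_{12}=(\frac12+\eps)(A_1+A_2)$. This gives
\[
T-A_w\le e_1+e_2+\kappa_{12}+\frac{(1+2\eps)A_w+(1+\eps)r}{1-2\eps}\le e_1+e_2+\kappa_{12}+2Cr.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:pair}}]
\emph{First step: the bound.} In each variable separately, $\kappa$ is concave and vanishes at zero, so it is subadditive in that variable. Splitting each $A_y$ into its summands $a_c$, we obtain from Lemma~\ref{l:pair}
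\[
T-A_w\le\sum_{c:\,x\in X_c^*}D_cb+\sum_{c<j:\ y_c\ne y_j}\kappa(a_c,a_j).
\]
Sum over $x$. The left side gives $\ab(1-\Sw)$, and the first term on the right gives at most $\ab\bar\eta$. As a minimum of linear forms with nonnegative coefficients, $\kappa$ is monotone, homogeneous and jointly superadditive. The term $\kappa(a_c,a_j)$ vanishes outside $O=X_c^*\cap X_j^*$. Therefore
\[
\sum_x\kappa(a_c,a_j)\le\kappa\big(\alpha_c\lambda_c(O),\alpha_j\lambda_j(O)\big)\le\xi\,\kappa(\alpha_c,\alpha_j).
\]

\emph{Second step: sharpness.} Give each $c$ a baseline point of $P_0$-mass $\xi_c$, which is possible since $\sum_c\xi_c\le1$. Collective $c$ loses planted mass $\alpha_c\eta_c$ there.

For each rival pair, named so that $\alpha_c\ge\alpha_j$, let $\alpha'=\min(\alpha_c,C\alpha_j)$. Then $\alpha_j\le\alpha'\le C\alpha_j$. Choose $s,t\ge0$ with
\[
Cs+t=\xi\alpha',\qquad s+Ct=\xi\alpha_j .
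\]
For $C>1$ the solution is $s=\xi(C\alpha'-\alpha_j)/(C^2-1)$ and $t=\xi(C\alpha_j-\alpha')/(C^2-1)$. For $C=1$ take $s=\xi\alpha_j$ and $t=0$. Create a duel point with $(a_c,a_j)=(Cs,s)$, lost by $c$, and one with $(a_c,a_j)=(t,Ct)$, lost by $j$. By \eqref{e:kappa}, the mass lost at these two points is
\[
C(s+t)=(\tfrac12+\eps)\,\xi(\alpha'+\alpha_j)=\xi\,\kappa(\alpha_c,\alpha_j).
\]
Each collective $i$ spends $\xi\min(\alpha_i,C\alpha_{i'})\le\xi\alpha_i$ against each rival $i'$, so \eqref{e:hyp} holds. Its total spending is $\alpha_i(\eta_i+\gamma_i)\le\alpha_i$, so the blueprint exists. It attains the bound, and Lemma~\ref{l:real} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:crowd}}]
At $x\in X_c^*$, at least $k-1$ rivals of $c$ have $x$ in their signal sets. Hence
\begin{equation}\label{e:deg}
\sum_x(k-1)\lambda_c(x)\le\xi d_c .
\end{equation}
Also, each $x$ lies in at least $k$ signal sets. Together these facts give
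\begin{equation}\label{e:budget}
\sum_x(k-1)T\le\ab\xi\bar d,\qquad \sum_xkb\le(1-\ab)\sum_c\xi_c,\qquad \sum_xb\le1-\ab .
\end{equation}

\emph{First step: $\Sw\ge\Phi$.} We distribute the mass $T$ of each point among the variables of \eqref{e:lp}.
\begin{itemize}
\item If $w\notin L$, then $k<|Y|$. Inequality \eqref{e:star} with $J=L$ gives $T-k\Delta b\le(k+1)\eps(T+b)$. Hence $\Delta+\eps>0$ and $\theta_kT\le b$. Assign $T$ to $t_k$.
\item If $w\in L$ and either $k=1$ or $k\eps\ge1$, then $A_w\ge\sigma_kT$ trivially. Assign $T$ to $s_k$.
\item If $w\in L$, $k\ge2$ and $k\eps<1$, then \eqref{e:star} with $J=L\setminus\{w\}$ gives
\[
kA_w\ge(1-k\eps)T-\big((k-1)\Delta+k\eps\big)b,\qquad\text{that is,}\qquad A_w\ge\sigma_k\Big(T-\frac b{\theta_{k-1}}\Big).
\]
Assign $\min(T,b/\theta_{k-1})$ to $t_{k-1}$ and the rest to $s_k$.
\end{itemize}
In each case the point contributes at most $A_w$ to the objective. It contributes at most $(k-1)T$, $kb$ and $b$ to the left sides of the three inequalities in \eqref{e:lp}. Sum over $x$ and divide by $\ab$. By \eqref{e:budget}, the result is a feasible solution of value at most $\Sw$.

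\emph{Second step: the closed-form bound.} For every $y\in L$,
\[
\big(A_y-(\Gamma_y+2\eps)b\big)_+\le A_w+2\eps T .
\]
This is trivial for $y=w$ and follows from \eqref{e:star} with $J=\{y\}$ otherwise. Let $\ab\mu(x)$ be the sum of the left sides over $y\in L$. Then $\ab\mu(x)\le T$, and
\[
\ab\sum_x\mu(x)\ge\ab-\sum_c(\Delta_c+2\eps)(1-\ab)\xi_c\ge\ab(1-\bar\eta).
\]
Averaging over $y\in L$ gives $A_w+2\eps T\ge\ab\mu(x)/k$. Summing over $x$ and applying Lemma~\ref{l:jensen} with \eqref{e:budget}, we get $\Sw+2\eps\ge\Psi(\bar\eta,\xi\bar d)$.

\emph{Third step: sharpness.} Let the ensemble be balanced and let $(s,t)$ be feasible. Let $\mathcal I_k$ be the family of sets of $k$ collectives with distinct targets. We build a blueprint from the following points, at each of which only the members of one set $I\in\mathcal I_k$ plant mass.
\begin{itemize}
\item For each $k$ with $s_k>0$, each $I\in\mathcal I_k$ and each $i\in I$, create a point with $b=0$ and $T=\ab s_k/(k|\mathcal I_k|)$. Collective $i$ supplies the share $\sigma_k$ of $T$, and the other members of $I$ divide the rest equally. Let $y_i$ win. This is allowed by Lemma~\ref{l:margin}(b), or trivially if $k=1$.
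\item For each $k$ with $t_k>0$ and each $I\in\mathcal I_k$, create a point with $T=\ab t_k/|\mathcal I_k|$, divided equally within $I$, and $b=\theta_kT$. Since $k<|Y|$, some label $w$ is not a target of $I$. The baseline label law puts $(1-\Delta)/(k+1)$ on each target of $I$ and the rest on $w$, so the gap is $\Delta$. If $(k+1)\eps\ge1$, then $b=0$ and $P(w\mid x)=0$. Otherwise $T-k\Delta b=(k+1)\eps(T+b)$, which says that $1-(k+1)P(w\mid x)=(k+1)\eps$. In both cases Lemma~\ref{l:margin}(b), with $n=k+1$, lets $w$ win.
\end{itemize}
The masses $a_c$ and $b$ are invariant under the permutations of the collectives that preserve their partition by target. These permutations act transitively on collectives and on ordered rival pairs. The equality in \eqref{e:lp} therefore shows that each collective plants exactly $\ab/M$.

Allies never meet. There are $M\bar d$ ordered rival pairs $(c,j)$, and
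\[
\sum_c\sum_{j\in R_c}\frac{\ab}M\lambda_c(X_j^*)\le\ab\sum_k(k-1)(s_k+t_k)\le\ab\xi\bar d .
\]
So every overlap is at most $\xi$. Similarly, $(1-\ab)\sum_cP_0(X_c^*)=\ab\sum_kk\theta_kt_k$, so $P_0(X_c^*)\le\xi_c$ by symmetry. The last constraint in \eqref{e:lp} says that the total $P_0$-mass used is at most one. The blueprint thus meets all assumptions and has $\Sw=\sum_k\sigma_ks_k$. By Lemma~\ref{l:real}, the worst case is $\Phi$.

Finally, let the ensemble be balanced with $\eps=0$ and $\sum_c\xi_c\le1$. The second and third steps give $\Phi\ge\Psi(\bar\eta,\xi\bar d)$. For the reverse inequality, set $t_1=\min(\bar\eta,1)$ and $t_k=0$ for $k>1$. If $\bar\eta<1$, let $s/(1-\bar\eta)$ be the law on at most two consecutive integers with mean $\min\{K,1+\xi\bar d/(1-\bar\eta)\}$. Otherwise let $s=0$. Since $\theta_1=1/\Delta$ and $\bar\eta=\Delta(1-\ab)\sum_c\xi_c/\ab$, this solution is feasible. Its value is $\Psi(\bar\eta,\xi\bar d)$.
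\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:lot}}]
\emph{First step: the guarantees.} We keep the notation $a_c,b,T,k$. These quantities do not depend on the draw. Let $G_c=\{x\in X_c^*:a_c>D_cb\}$. Summing $a_c\le D_cb$ over $X_c^*\setminus G_c$ gives $\lambda_c(G_c)\ge1-\eta_c$.

Suppose that $x\in X_c^*$ and $\ell(x)=y_c$. Then the whole planted mass $T$ carries the label $y_c$. If $m(x)\ne y_c$, Lemma~\ref{l:margin}(a) gives $T-\Delta_cb\le2\eps(T+b)$, so $a_c\le T\le D_cb$ and $x\notin G_c$. For every draw, therefore,
\[
S_c\ge Z_c:=\sum_{x\in G_c}\lambda_c(x)\,1\{\ell(x)=y_c\}.
\]
For (a), fix $x\in X_c^*$ and let $W$ be the sum of $\alpha_j$ over the rivals $j$ with $x\in X_j^*$. The label $y_c$ has weight at least $\alpha_c$, and the other labels have total weight at most $W$. Hence
\[
\Pr[\ell(x)\ne y_c]\le\frac W{\alpha_c+W}\le\sum_{j\in R_c}\frac{\alpha_j}{\alpha_c+\alpha_j}\,1\{x\in X_j^*\}.
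\]
Summing against $\lambda_c$ gives the bound in (a) for $\mathbb EZ_c$. For (b), we have $\mathbb EZ_c=\sum_{x\in G_c}\lambda_c(x)/k$, which is at least $\Psi(\eta_c,\xi d_c)$ by \eqref{e:deg} and Lemma~\ref{l:jensen}.

The summands of $Z_c$ are independent and lie in $[0,\lambda_c(x)]$. Hoeffding's inequality \cite{hoeffding} gives $\Pr[Z_c\le\mathbb EZ_c-r]\le\exp(-2r^2/\tau_c)$ for $r>0$. A union bound over $c$ proves the high-probability statement.

\emph{Second step: the converse.} Let $(s_k)$ be the law on at most two consecutive integers with mean $\min\{K,1+\xi d\}$. Then $\sum_ks_k/k=\Psi(0,\xi d)$. For each $k$ and $I\in\mathcal I_k$, create a point to which $\lambda_c$ gives mass $Ms_k/(k|\mathcal I_k|)$ if $c\in I$, and zero otherwise. By the symmetry used in the previous proof, each $\lambda_c$ is a probability law, allies do not overlap, and rivals have overlap $\sum_k(k-1)s_k/d\le\xi$. Split every point into $n$ equal copies, so that $\tau_c\le1/n$.

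To realize these laws, add the set $\prod_c\operatorname{supp}\lambda_c$ to the feature space. Let the baseline feature law be $\bigotimes_c\lambda_c$ on this set, with arbitrary labels. Let $g_c$ be the $c$th coordinate there, and a fixed point of $\operatorname{supp}\lambda_c$ elsewhere. Then $P_0(X_c^*)=0$.

The members of each $I$ have distinct targets, so a classifier satisfies at most one of them at each point. Whatever data it was trained on,
\[
\sum_cS_c\le\sum_k|\mathcal I_k|\,\frac{Ms_k}{k|\mathcal I_k|}=M\,\Psi(0,\xi d).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{c:mass}}]
By Theorem~\ref{t:fl}, the guarantee holds if and only if
\[
B(1-\alpha_{-c}-\alpha_c)+\xi\sum_i\min(\alpha_c,C\rho_i)\le(1-S^*)\alpha_c .
\]
Since the $\rho_i$ are sorted, the sum over $i$ equals $\min_{0\le h\le d_c}\big(h\alpha_c+C\sum_{i>h}\rho_i\big)$. The condition is thus that, for some $h$,
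\[
B(1-\alpha_{-c})+\xi C\sum_{i>h}\rho_i\le(1-S^*+B-h\xi)\,\alpha_c .
\]
The left side is positive, so only those $h$ with a positive coefficient on the right can qualify.
\end{proof}

\end{document}
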